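# The Number of Synapses a Morphological Neuron with Branched Dendrites Needs to Approximate a Smooth Body

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter and Urcid proved that one morphological neuron with unbranched dendrites can approximate any compact subset of $\mathbb R^n$ to any accuracy $\varepsilon$. We determine how far branching can reduce the number of synapses. For every fixed smooth body in a fixed dimension $n\ge3$, the least number is $\Theta(\varepsilon^{-(n-1)})$ without branching, $\varepsilon^{-2-o(1)}$ if dendrites may branch once, and $\varepsilon^{-1-o(1)}$ if they may branch twice or more. One branching, or equivalently one hidden layer of hyperbox neurons, therefore removes the dimension from the exponent. For $n\ge5$ the exponent 2 is never attained exactly: the optimum with one branching exceeds $\varepsilon^{-2}$ by a factor between $\exp((\log 1/\varepsilon)^{c})$ and $\exp((\log 1/\varepsilon)^{c'})$, where $0<c<c'<1$. The construction combines sparse grids with a digit encoding of Behrend type. The lower bounds use the geometry of box edges and, for $n\ge5$, the quasipolynomial corners theorem.**

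***Index Terms*—Corner-free sets, dendritic trees, depth separation, lattice algebra, lower bounds, morphological neural networks.**

## I. Introduction

The neuron of Ritter and Urcid [14] uses only minima, changes of sign, and additive weights. It cannot add two of its inputs, and its decision boundaries consist of pieces parallel to the coordinate hyperplanes. Theorem 1 of [14] shows that it nevertheless approximates every compact set. The proof removes cubes of side $\varepsilon$ from a bounding box, and an economical choice uses $O(\varepsilon^{-n})$ cubes. For a smooth body, a staircase with $O(\varepsilon^{-(n-1)})$ steps suffices.

That paper stresses that no hidden layer is needed, and its conclusion discusses whether dendrites are a form of hidden layer. It also describes biological dendrites as trees, although the dendrites of the model do not branch. Both points lead to a quantitative question: how much would one more level of lattice computation save?

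We answer this question for smooth bodies in fixed dimension, up to a factor $\varepsilon^{-o(1)}$, for every number of levels. In dimension three, the first additional level saves only a constant factor. In every higher dimension it lowers the exponent from $n-1$ to exactly 2. The next level lowers it to 1, and later levels leave it there.

Section II reviews related work and the tools we borrow. Section III defines the model and gives examples. Section IV states the theorems, and Section V describes the construction. Section VI contains closing observations. The theorems are proved in the Appendix.

## II. Background on Lattice Computation and Approximation

Classifiers assembled from hyperboxes are a standard subject in morphological neural computation [14], [16]. Later work has studied which layered morphological networks approximate all continuous functions. Luo and Fan [9] and Mondal *et al.* [10] obtain universality by including linear layers. Fotopoulos and Maragos [6] establish limitations of pure min-max-plus networks and overcome them with constrained linear activations. We allow no linear operations and ask for the optimal size of a classifier. We know of no earlier determination of this size for dendrites that branch once. The staircase bound for unbranched dendrites is elementary and resembles the grid argument for approximate Pareto sets [13]. We include it only for comparison.

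Our construction uses three known ideas.

- Sparse grids, due to Smolyak [15] and surveyed in [4], expand a smooth function over grids that are each much smaller than the full grid. Montanelli and Du [11] applied them to ReLU networks, where the terms of the expansion can simply be added.
- An inequality for a sum of integers can be reduced to a few equations by truncating binary digits [12].
- An equation for a sum can be reduced to conditions on pairs of summands by enumerating carries and inner products of digit vectors. This is the squaring trick of Abboud, Lewi, and Williams [1], a relative of Behrend's construction [3].

Our contribution to the upper bound is the observation that these ideas fit together. Any two terms of a sparse grid expansion are simultaneously constant on each of about $\varepsilon^{-2}$ boxes, whatever the dimension.

The lower bounds estimate how much of the boundary one dendrite can handle. As in the top-down method for Boolean circuits [7], we find a misclassified point by mixing the coordinates of correctly classified points. Corners were first studied by Ajtai and Szemerédi [2], and were connected with the verification of sums by Chandra, Furst, and Lipton [5]. The only substantial result we use without proof is the corners theorem of Jaber, Liu, Lovett, Ostuni, and Sawhney [8], which is stated in the Appendix.

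## III. Model of a Morphological Neuron with Branched Dendrites

Throughout, $n\ge2$ is fixed, $\|\cdot\|$ is the Chebyshev norm, and $d(\mathbf x,X)$ is the corresponding distance to a set. A *box* is a product of $n$ intervals, which may be unbounded and need not be closed.

A *synapse*, or dendrite of order 0, computes $\pm(x_i+w)$ for a real weight $w$. A *dendrite of order* $r\ge1$ computes

$$\tau(\mathbf x)=p\bigwedge_j\tau_j(\mathbf x),\qquad p\in\{-1,1\},\tag{1}$$

where the $\tau_j$ are finitely many dendrites of order less than $r$. A *neuron of order* $r$ has dendrites $\tau_1,\dots,\tau_K$ of order at most $r$. It fires exactly when

$$\bigwedge_{k=1}^K\tau_k(\mathbf x)\ge0.\tag{2}$$

Its size is its number of synapses, that is, the number of leaves of the tree. Order 1 is the model of [14]. In order 2 the dendrites branch once, and in order 3 they branch twice.

Following [14], we say that a neuron *$\varepsilon$-approximates* a compact set $X$ if it fires on all of $X$ and at no point with $d(\mathbf x,X)>\varepsilon$. Let $S_r(X,\varepsilon)$ be the least size of such a neuron of order $r$.

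The negative of a dendrite is again a dendrite, so (1) provides exactly the minima and maxima of dendrites of lower order. A minimum is nonnegative on the intersection of the sets where its arguments are nonnegative, and a maximum on their union. Hence the firing regions of order $r$ are exactly the intersections of sets built by at most $r$ levels of unions and intersections from the half-spaces $\{x_i\ge a\}$ and $\{x_i\le a\}$. Each occurrence of a half-space costs one synapse.

In particular, a firing region of order 2 is an intersection of unions of boxes. Define a *veto set of size* $s\ge1$ to be a set that is disjoint from $X$ and is the complement of a union of at most $s$ boxes. If a neuron of order 2 and size $S$ fires on $X$, then its off region has the form

$$\bigcup_kR_k,\qquad R_k\text{ a veto set of size }s_k,\qquad\sum_ks_k\le S.\tag{3}$$

By a *smooth body* we mean a nonempty compact set $X=\{F\le0\}$, where $F\in C^n(\mathbb R^n)$ and $\nabla F\ne0$ wherever $F=0$. It need not be convex or connected.

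*Example 1 (staircases):* Every smooth body satisfies $S_1(X,\varepsilon)=O(\varepsilon^{-(n-1)})$.

Use one dendrite for a bounding box. Cover its projection on the first $n-1$ coordinates by $O(\varepsilon^{-(n-1)})$ open cubes $V$ of side $\varepsilon$, centered on a lattice of spacing $\varepsilon/2$. Let $Z_V$ be the set of last coordinates of points of $X\cap(\overline V\times\mathbb R)$. For each component $I$ of $\mathbb R\setminus Z_V$ longer than $\varepsilon$, let an inhibitory dendrite remove $V\times I$. No point of $X$ is removed, and every point of the bounding box with $d(\mathbf x,X)>\varepsilon$ is removed.

Each $V$ has at most two unbounded components. Each bounded $I$ gives a point of $\partial X$ over $\overline V$ at height $\inf I$, and for a fixed $V$ these points are more than $\varepsilon$ apart. The boundary $\partial X$ is covered by $O(\varepsilon^{-(n-1)})$ cubes of side $\varepsilon$, each of which accounts for $O(1)$ pairs $(V,I)$. The bound follows.

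*Example 2 (a saving from branching):* The Euclidean unit ball in $\mathbb R^4$ satisfies $S_2=O(\varepsilon^{-2})$.

Let $N=\lceil2/\varepsilon\rceil$. For $0\le k\le N$, cutting a disk into strips of width $1/(2N)$ gives a union $A_k$ of $O(N)$ closed rectangles with

$$\{y_1^2+y_2^2\le k/N\}\subseteq A_k\subseteq\{y_1^2+y_2^2\le(k+1)/N\}.$$

Intersect $A_N\times\mathbb R^2$, $\mathbb R^2\times A_N$, and the sets $(A_k\times\mathbb R^2)\cup(\mathbb R^2\times A_{N-k})$ for $0\le k\le N$. This uses $O(N^2)$ boxes, and the result contains the ball.

For a point of the result, put $u=x_1^2+x_2^2$ and $v=x_3^2+x_4^2$. Both are at most $1+1/N$. If $u>1/N$, choose $k$ with $(k+1)/N<u\le(k+2)/N$. Then $v\le(N-k+1)/N$. In all cases $u+v\le1+3/N$, so the point is within $\varepsilon$ of the ball.

*Example 3 (a hidden layer):* Consider a layer of hyperbox neurons, each with one unbranched dendrite and a binary output $y_j$, that feeds an output neuron of order 1. An output dendrite can compute $\bigvee_j(y_j-1)$, which tests membership in a union of boxes. Such a network therefore simulates any neuron of order 2 with at most twice as many synapses.

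Conversely, an output synapse is nonnegative on the on region of a hidden neuron, on its off region, everywhere, or nowhere. Each of these sets is a union of at most $2n$ boxes. If the output neuron has $S$ synapses, then (3) holds with $2nS$ in place of $S$. Our lower bounds for order 2 use only (3), so they apply to these networks even though hidden neurons can be shared.

## IV. Computational Capability of a Neuron with Branched Dendrites

Put $L=\log_2(1/\varepsilon)$. All statements concern sufficiently small $\varepsilon$. The positive constants $c$ and $C$, and those implied by asymptotic notation, may depend on $n$ and $X$ and may change from line to line.

**Theorem 1:** *If $X\subset\mathbb R^n$ is a smooth body and $\kappa=1-1/(4n+2)$, then*

$$S_2(X,\varepsilon)\le\varepsilon^{-2}\exp(CL^\kappa),\qquad S_3(X,\varepsilon)\le\varepsilon^{-1}\exp(CL^\kappa).$$

*If $X$ is a Euclidean ball, or a convex polytope with nonempty interior, these bounds hold with $\kappa=1/2$.*

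The lower bounds need only a small piece of the boundary. Call $\mathbf p\in\partial X$ *oblique* if, near $\mathbf p$, the set $X$ is given by $F\le0$ for a $C^2$ function with $F(\mathbf p)=0$ and $\partial_iF(\mathbf p)\ne0$ for every $i$. Every smooth body has an oblique point, namely any maximizer of $x_1+\dots+x_n$. So does every convex polytope with a facet whose normal has no zero coordinate.

**Theorem 2:** *Let $X\subset\mathbb R^n$ be compact with an oblique boundary point.*

*(a) $S_1(X,\varepsilon)\ge c\,\varepsilon^{-(n-1)}$, and $S_r(X,\varepsilon)\ge c\,\varepsilon^{-1}$ uniformly in $r$.*

*(b) If $n\ge3$, then $S_2(X,\varepsilon)\ge c\,\varepsilon^{-2}$.*

*(c) If $n\ge5$, then $S_2(X,\varepsilon)\ge\varepsilon^{-2}\exp(cL^{1/600})$.*

Table I combines the two theorems with Example 1. Its entries hold for each individual smooth body.

**TABLE I. Least Number of Synapses for a Smooth Body**

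| Dimension | Order 1 | Order 2 | Order 3 or more |
|---|---|---|---|
| $n=2$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| $n=3$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $\varepsilon^{-1-o(1)}$ |
| $n=4$ | $\Theta(\varepsilon^{-3})$ | $\varepsilon^{-2-o(1)}$ | $\varepsilon^{-1-o(1)}$ |
| $n\ge5$ | $\Theta(\varepsilon^{-(n-1)})$ | $\varepsilon^{-2-o(1)}$, with $\varepsilon^2S_2\to\infty$ | $\varepsilon^{-1-o(1)}$ |

Example 1 shows that the condition $n\ge3$ in (b) is necessary. Example 2 shows the same for the condition $n\ge5$ in (c).

## V. Dendrite Construction Algorithm

Let $X=\{F\le0\}$ be a smooth body, scaled and translated to lie in $[1/4,3/4]^n$, and put $Q=[0,1)^n$. Let $\Lambda\ge1$ bound, on $[0,2]^n$, the absolute values of $F$ and of all its partial derivatives that involve each variable at most once. Compactness and the nonvanishing gradient give $F(\mathbf x)\ge c\,d(\mathbf x,X)$ on $[0,2]^n\setminus X$. We may therefore take $\eta$ to be a fixed positive multiple of $\varepsilon$ such that

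$$\mathbf x\in[0,2]^n,\quad F(\mathbf x)\le3\eta\quad\Longrightarrow\quad d(\mathbf x,X)\le\varepsilon.\tag{4}$$

*Algorithm 1: Construction of a Branched Neuron.*

**Step 1) Expand $F$ on sparse grids.** Set

$$m=\lceil L^{1/(4n+2)}\rceil,\qquad\beta=\left\lceil\big(\Lambda(n+(m+1)^n)/\eta\big)^{1/m}\right\rceil.$$

For $\boldsymbol\ell\in\{0,\dots,m\}^n$, let $F_{\boldsymbol\ell}(\mathbf x)$ be the value of $F$ after each $x_i$ is rounded down to a multiple of $\beta^{-\ell_i}$. Define

$$\Delta_{\boldsymbol\ell}=\sum_{I\subseteq\{i:\,\ell_i>0\}}(-1)^{|I|}F_{\boldsymbol\ell-\mathbf 1_I},$$

where $\mathbf 1_I$ is the indicator vector of $I$. Keep the terms with $|\boldsymbol\ell|=\sum_i\ell_i\le m+n$, and rename them $\Delta_1,\dots,\Delta_T$.

*Note:* $\Delta_{\boldsymbol\ell}$ is constant on each of $\beta^{|\boldsymbol\ell|}$ congruent boxes that partition $Q$. We call these the *cells* of that term.

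**Step 2) Round to integers.** Set

$$a_t(\mathbf x)=\lfloor T(\Delta_t(\mathbf x)+\Lambda)/\eta\rfloor,\qquad\theta=T(T\Lambda+\eta)/\eta.$$

The neuron will test whether $\sum_ta_t(\mathbf x)\le\theta$.

**Step 3) Form digit vectors.** Put $J=\lceil2L\rceil$, $q=\lceil\sqrt J\rceil$, and $D=2^q$. For $0\le j<J$, let $\mathbf v_t^j(\mathbf x)\in\{0,\dots,D-1\}^q$ list the base $D$ digits of $\lfloor a_t(\mathbf x)/2^j\rfloor$, least significant first. A *target* is a pair $(j,\mathbf u)$ with $0\le j<J$, $\mathbf u\in\{0,\dots,TD-1\}^q$, and

$$\theta/2^j<\sum_{k=1}^qu_kD^{k-1}\le\theta/2^j+T.\tag{5}$$

**Step 4) Grow dendrites of order 2.** Start with one dendrite for $\overline Q$. For each target $(j,\mathbf u)$, let $G(\mathbf x)$ be the matrix of all inner products of the vectors

$$-\mathbf u,\ \mathbf v_1^j(\mathbf x),\ \dots,\ \mathbf v_T^j(\mathbf x).$$

Consider every integer matrix $\Gamma$ of the same shape whose entries have absolute value at most $qT^2D^2$ and sum to zero. For each such $\Gamma$, grow a dendrite for

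$$\{\mathbf x\in Q:G(\mathbf x)\ne\Gamma\}=\bigcup_{t,t'}\{\mathbf x\in Q:G_{tt'}(\mathbf x)\ne\Gamma_{tt'}\}.\tag{6}$$

An entry of $G$ depends on at most two terms, so it is constant on the intersections of their cells. The branches of the dendrite are the closures of those intersections on which the entry differs from that of $\Gamma$.

**Step 5) For order 3, replace Step 4 by the following.** Start with one dendrite for $\overline Q$. For each target $(j,\mathbf u)$, grow a dendrite for

$$\bigcup_{k=1}^q\ \bigcup_{\substack{0\le h_1,\dots,h_T<D\\h_1+\dots+h_T\ne u_k}}\{\mathbf x\in Q:(\mathbf v_t^j(\mathbf x))_k=h_t\text{ for all }t\}.\tag{7}$$

Each inner set is the intersection of $Q$ with the complements of the cells that carry a wrong digit. Represent $Q$ by an intersection of $2n$ closed half-spaces, and each complement by a union of $2n$ closed half-spaces.

**Step 6) Correct the cell boundaries.** For $\nu=0,\dots,n$, put $\xi_\nu=\nu/(4(n+1)\beta^m)$. Run the preceding steps with $Q$ and all grids translated by $(\xi_\nu,\dots,\xi_\nu)$. Attach the dendrites from all $n+1$ runs to one soma.

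## VI. Conclusion

For smooth bodies in a fixed dimension $n\ge3$, the optimal exponents of successive orders are $n-1,2,1,1,\dots$. Hidden layers are unnecessary for the existence theorem of [14], but for $n\ge4$ one layer of hyperbox neurons saves a factor $\varepsilon^{-(n-3)+o(1)}$ in synapses, and it cannot save more. For $n\ge5$, the remaining subpolynomial factor is bounded above by a construction of Behrend type and below by the corners theorem.

These results concern representation as $\varepsilon\to0$. The constants and subpolynomial factors in Algorithm 1 are large, and we do not propose it as a training method. We have not determined the correct power of $L$ in the factor for order 2; for a ball in dimension $n\ge5$, it lies between $1/600$ and $1/2$. We also leave open the least smoothness under which the exponents 2 and 1 can be achieved.

## Appendix

### A. Proof of Theorem 1

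We first analyze the run with $\nu=0$. The other runs are translates of it.

*Accuracy of the expansion.* Telescoping in each coordinate shows that the sum of all $(m+1)^n$ functions $\Delta_{\boldsymbol\ell}$ is $F_{(m,\dots,m)}$. On $Q$, this differs from $F$ by at most $n\Lambda\beta^{-m}$.

Each $\Delta_{\boldsymbol\ell}$ is a mixed difference of $F$, with a step smaller than $\beta^{1-\ell_i}$ in each coordinate for which $\ell_i>0$. Writing it as an integral of the corresponding mixed derivative gives

$$|\Delta_{\boldsymbol\ell}|\le\Lambda\prod_{i:\,\ell_i>0}\beta^{1-\ell_i}\le\Lambda\min\{1,\beta^{n-|\boldsymbol\ell|}\}.$$

Each discarded term is therefore at most $\Lambda\beta^{-m}$ in absolute value. By the choice of $\beta$, we have $|F-\sum_t\Delta_t|\le\eta$ on $Q$. The rounding in Step 2 loses less than $T$ in total, so on $Q$

$$F\le0\ \Longrightarrow\ \sum_ta_t\le\theta\ \Longrightarrow\ F\le3\eta.\tag{8}$$

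Also $0\le a_t\le2T\Lambda/\eta<2^J\le D^q$ for small $\varepsilon$, so the digit vectors are well defined.

*Reduction to equations.* We claim that, for $\mathbf x\in Q$,

$$\sum_ta_t(\mathbf x)>\theta\iff\sum_t\mathbf v_t^j(\mathbf x)=\mathbf u\ \text{ for some target }(j,\mathbf u).\tag{9}$$

Write $\Sigma_j=\sum_t\lfloor a_t/2^j\rfloor$. If the right side holds, then (5) gives $\sum_ta_t\ge2^j\Sigma_j>\theta$. Conversely, take the largest $j$ with $2^j\Sigma_j>\theta$. Since $\Sigma_J=0$, we have $j<J$, and

$$\Sigma_j\le2\Sigma_{j+1}+T\le\theta/2^j+T.$$

Thus $(j,\sum_t\mathbf v_t^j(\mathbf x))$ is a target, which proves (9).

*Correctness.* The sum of all entries of $G(\mathbf x)$ is the squared Euclidean length of $\sum_t\mathbf v_t^j(\mathbf x)-\mathbf u$. For a fixed target, the intersection of the sets (6) is therefore the part of $Q$ where the equation in (9) fails. The set (7) is the same part of $Q$.

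Call $\mathbf x$ *generic* for run $\nu$ if no $x_i-\xi_\nu$ is an integer multiple of $\beta^{-m}$. Closing the half-spaces has no effect at generic points. By (4), (8), and (9), each run accepts the generic points of $X$ and rejects the generic points farther than $\varepsilon$ from $X$.

The firing region of a run is closed, and $X$ is the closure of its interior. Hence each run accepts all of $X$. Each coordinate of a point violates genericity for at most one run, so every point is generic for at least one of the $n+1$ runs. The intersection formed in Step 6 therefore $\varepsilon$-approximates $X$.

*Size.* For each $j$, the middle sum in (5) has at most $T$ possible values. Given its value and $u_1,\dots,u_{k-1}$, the entry $u_k$ is determined modulo $D$, which leaves $T$ choices. There are thus at most $JT^{q+1}$ targets.

Let $W$ be the largest number of cells of a retained term. The sizes of the neurons of orders 2 and 3 are at most

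$$C\,JT^{q+1}(2qT^2D^2+1)^{(T+1)^2}(T+1)^2W^2\qquad\text{and}\qquad C\,JT^{q+1}\,qD^T\,TW,$$

respectively. Since $\log T=O(\log L)$ and $q=\log_2D=O(\sqrt L)$, these are at most

$$W^2\exp(CT^2\sqrt L)\qquad\text{and}\qquad W\exp(CT^2\sqrt L).\tag{10}$$

From $T\le(m+1)^n$ we get $T^2\sqrt L=O(L^\kappa)$. From $W\le\beta^{m+n}$ we get

$$\log_2W\le m+n+(1+n/m)\big(L+O(\log L)\big)=L+O(L^\kappa).$$

This proves the theorem for smooth bodies.

If $F$ is a sum of functions of one variable, take $m=1$ instead. The terms with two or more nonzero indices vanish and can be dropped. Then $T=n+1$ and $W=\beta=O(1/\varepsilon)$, so (10) gives $\kappa=1/2$. This covers the ball.

For a polytope, apply this version to the affine function of each facet and attach all the dendrites to one soma. The analogue of (4) holds: a point of $[0,2]^n$ that violates each facet inequality by at most $3\eta$ enters the polytope after moving a distance $O(\eta)$ toward a fixed interior point. ∎

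### B. Proof of Theorem 2

*Normalization.* Let $\mathbf p$ be oblique. For a small fixed $\zeta>0$, use the coordinates $\partial_iF(\mathbf p)(x_i-p_i)/\zeta$ and divide $F$ by $\zeta$. This preserves coordinate half-spaces and changes distances by bounded factors. On $[-3,3]^n$, the new function differs from $\sum_ix_i$ by $O(\zeta)$ in the $C^2$ norm. Multiply this difference by a smooth cutoff that is supported in $(-3,3)^n$ and equals 1 on $[-2,2]^n$.

We may thus assume that $F$ is defined on $\mathbb R^n$, has bounded second derivatives, and satisfies

$$F(\mathbf 0)=0,\qquad\tfrac12\le\partial_iF\le2,\qquad X\cap[-2,2]^n=\{F\le0\}\cap[-2,2]^n.\tag{11}$$

Put

$$\delta=4n\varepsilon,\qquad H^*=\{\delta\le F\le2\delta\},\qquad H=H^*\cap[-1,1]^n.$$

A point of $[-1,1]^n$ within $\varepsilon$ of $X$ has $F\le2n\varepsilon$. Hence every $\varepsilon$-approximating neuron is off on $H$.

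Every axis-parallel line meets $H^*$ in an interval of length between $\delta/2$ and $2\delta$. For lines passing close to the origin, this interval lies in $H$. Therefore

$$\operatorname{vol}(H)\ge c\delta.\tag{12}$$

For $\mathbf x,\mathbf y\in H^*$ and each $i$, (11) also gives

$$|x_i-y_i|\le2\delta+4\sum_{j\ne i}|x_j-y_j|.\tag{13}$$

Consequently, in a cubical grid of side $\rho\ge\delta$, the set $H$ meets $O(1)$ cubes of each axis-parallel column.

Finally, let $\mathbf x\wedge\mathbf y$ denote the coordinatewise minimum. Lowering one coordinate by $4\delta$ lowers $F$ by at least $2\delta$, so

$$\mathbf x,\mathbf y\in H,\quad\|\mathbf x-\mathbf y\|\ge4\delta\quad\Longrightarrow\quad\mathbf x\wedge\mathbf y\in X.\tag{14}$$

*Proof of (a).* The off region of a neuron of order 1 and size $S$ is a union of at most $S$ boxes disjoint from $X$. Boxes are closed under $\wedge$. By (14), each meets $H$ in a set of diameter at most $4\delta$. Hence $S(4\delta)^n\ge c\delta$.

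Now consider a neuron of any order. It is off at each $\mathbf x\in H$ and on at $\mathbf x-4\delta\mathbf e_1\in X$. Some synapse from the first input must therefore have its threshold in $[x_1-4\delta,x_1]$. One threshold accounts for a part of $H$ of volume $O(\delta^2)$, as integration in $x_2$ shows. By (12), $S\ge c/\delta$. ∎

In the following lemmas, $R$ is a veto set of size $s$. The *upper vertex* $\mathbf b$ of one of its boxes is the vector of upper endpoints of the intervals of that box. Its entries may be infinite.

**Lemma 1:** *If $\mathbf x,\mathbf y\in R\cap H$ and $\|\mathbf x-\mathbf y\|\ge4\delta$, then there are an upper vertex $\mathbf b$ and indices $i,j$ such that $y_i<x_i$, $x_j<y_j$, $b_i\in[y_i,x_i]$, and $b_j\in[x_j,y_j]$.*

*Proof:* By (14), $\mathbf z=\mathbf x\wedge\mathbf y$ is not in $R$, so it lies in one of the boxes. That box does not contain $\mathbf x$. For some $i$, its $i$th interval therefore contains $z_i$ but not $x_i$. It follows that $z_i=y_i<x_i$ and $y_i\le b_i\le x_i$. The same argument for $\mathbf y$ gives $j$. ∎

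**Lemma 2:** *Let $n\ge3$. In any slice obtained by fixing $n-3$ coordinates, $R\cap H$ has three-dimensional volume at most $Cs\delta^3$.*

*Proof:* We work within the slice. Let $P$ be a maximal subset of $R\cap H$ with mutual distances at least $4\delta$. The volume in question is at most $|P|(8\delta)^3$, so it suffices to prove $|P|\le Cs$.

A *marker* is a closed cube with center $\mathbf z\in H^*$ and radius $\sigma\ge\delta$. It *serves* a pair $\mathbf x,\mathbf y$ if, for at least two of the three free indices $i$, the closed interval between $x_i$ and $y_i$ meets $[z_i-\sigma,z_i+\sigma]$. A point $\mathbf x$ is *clear* of the marker if $\|\mathbf x-\mathbf z\|>20\sigma$.

Let $d_2(\mathbf x,\mathbf z)$ be the second largest of the three numbers $|x_i-z_i|$. For $\mathbf x\in H$, (13) gives

$$\|\mathbf x-\mathbf z\|\le2\sigma+8d_2(\mathbf x,\mathbf z).\tag{15}$$

This has two consequences.

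(i) *A marker cannot serve all pairs among 28 points of $H$ that are clear of it.* Classify each coordinate of a point as below, inside, or above the corresponding interval of the marker. Two of the 28 points have the same pattern. By (15), they satisfy $d_2>\sigma$, so at least two entries of this pattern are "below" or "above". That pair is not served.

(ii) *If a marker serves $\mathbf x,\mathbf y\in H$ and $\mathbf x$ is clear of it, then $\sigma\le\|\mathbf x-\mathbf y\|$ and $\|\mathbf x-\mathbf z\|\le16\|\mathbf x-\mathbf y\|$.* Indeed, $d_2(\mathbf x,\mathbf z)\le\|\mathbf x-\mathbf y\|+\sigma$. Thus (15) gives

$$20\sigma<\|\mathbf x-\mathbf z\|\le10\sigma+8\|\mathbf x-\mathbf y\|,$$

and both inequalities follow.

For each upper vertex $\mathbf b$ and each pair of free indices $i,j$ with $b_i,b_j$ finite, place a marker of radius $\delta$ at a point of $H^*$ in the slice with $z_i=b_i$ and $z_j=b_j$. There are at most $3s$ markers. By Lemma 1, they serve all pairs in $P$. Delete the $O(s)$ points of $P$ that are not clear of every marker. From now on we maintain two properties: every remaining pair is served, and every remaining point is clear of every marker.

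While at least 28 points remain, choose 28 of least possible diameter $\rho$, and let $\mathbf x^0$ be one of them. By (i), at least two markers serve pairs among these points. By (ii), all such markers lie in the cube of radius $18\rho$ about $\mathbf x^0$. Replace them by this cube, which serves every pair that they served. Then delete all remaining points within $360\rho$ of $\mathbf x^0$. Both properties are restored.

The deleted points lie in $721^3$ cubes of side less than $\rho$. By the minimality of $\rho$, each such cube contains at most 27 of them. Each step thus deletes $O(1)$ points and reduces the number of markers. There are at most $3s$ steps, after which at most 27 points remain. Hence $|P|\le Cs$. ∎

*Proof of (b).* Integrating Lemma 2 over the fixed coordinates gives $\operatorname{vol}(R\cap H)\le Cs\delta^3$. The veto sets in (3) cover $H$, so $c\delta\le CS\delta^3$. ∎

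For (c), we improve this volume estimate separately for small and for large veto sets.

**Lemma 3:** *Let $n\ge5$, $\delta^4\le\gamma\le1$, and $s\le\gamma\delta^{-2}$. Then*

$$\operatorname{vol}(R\cap H)\le C\gamma^{1/2}s\delta^3.$$

*Proof:* Define

$$\lambda(\mathbf x)=\min_{\mathbf b}\ \min_{i\ne j}\ \max\{|x_i-b_i|,|x_j-b_j|\},$$

where $\mathbf b$ ranges over the upper vertices. The value $+\infty$ is allowed. Put $t=\delta\gamma^{-1/4}$, so that $\delta\le t\le1$.

First consider the points with $\lambda\le t$. For each of the $O(s)$ choices of $\mathbf b,i,j$, the pair $(x_i,x_j)$ is confined to a square of area $4t^2$. Since $n\ge5$, we can apply Lemma 2 in three coordinates other than $i$ and $j$, and then integrate. This part of $R\cap H$ has volume at most

$$Cst^2\cdot s\delta^3\le C\gamma^{1/2}s\delta^3.$$

Next, for $\rho=t,2t,4t,\dots$ with $\rho\le1$, let

$$E_\rho=\{\mathbf x\in R\cap H:\rho<\lambda(\mathbf x)\le2\rho\}.$$

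This set meets $O(s\rho^{-(n-3)})$ cubes of the grid of side $\rho$. Indeed, after choosing $\mathbf b,i,j$, there are $O(1)$ positions in coordinates $i$ and $j$, and $O(1/\rho)$ positions in each of $n-3$ further coordinates. By (13), there are then $O(1)$ positions in the last coordinate.

Two points of $E_\rho$ in one cube are less than $4\delta$ apart, since otherwise Lemma 1 would give $\lambda\le\rho$ at both. Therefore

$$\operatorname{vol}(E_\rho)\le Cs\rho^{-(n-3)}\delta^n\le Cs\delta^3(\delta/\rho)^2.$$

The sum over $\rho$ is at most $Cs\delta^3(\delta/t)^2=C\gamma^{1/2}s\delta^3$.

All remaining points have $\lambda>1$. The same argument with the $O(1)$ unit cubes that cover $H$ bounds their volume by $C\delta^n\le C\gamma^{1/2}s\delta^3$. ∎

For large veto sets we use the following result.

**Corners theorem** ([8, Theorem 1.1]): *There is an absolute constant $c>0$ with the following property. Let $\mathcal G$ be a finite abelian group, and suppose that $A\subseteq\mathcal G\times\mathcal G$ contains no triple $(k,l),(k+h,l),(k,l+h)$ with $h\ne0$. Then $|A|\le|\mathcal G|^2\exp(-c(\log|\mathcal G|)^{1/600})$.*

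It follows that a set $A\subseteq\{1,\dots,M\}^2$ containing no such triple with $h>0$ satisfies

$$|A|\le8M^2\exp(-c(\log M)^{1/600}).\tag{16}$$

The deduction is a symmetrization that [8] attributes to Green. By averaging over the fewer than $4M^2$ possible sums of two elements of $A$, some set $A'=A\cap(\mathbf w-A)$ has at least $|A|^2/(4M^2)$ elements. The reflection $\mathbf a\mapsto\mathbf w-\mathbf a$ preserves $A'$ and reverses the sign of $h$. Thus $A'$ contains no triple with $h\ne0$, even after reduction modulo $4M$. The theorem for $\mathcal G=\mathbb Z/4M\mathbb Z$ now gives (16).

**Lemma 4:** *Let $n\ge4$ and $s\le\delta^{-2.1}$. For sufficiently small $\delta$,*

$$\operatorname{vol}(R\cap H)\le\delta\exp\big(-c(\log1/\delta)^{1/600}\big).$$

*Proof:* Put $M=\lceil\delta^{-1/10}\rceil$ and $\rho=M\delta$. Call $\mathbf x\in H$ *exceptional* if some upper vertex satisfies $|x_i-b_i|\le16\rho$ for $i=1,2,3$. Integrating first in $x_4$ shows that the exceptional points have volume $O(s\rho^3\delta)=O(\delta^{1.6})$.

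Let $E$ be the set of nonexceptional points of $R\cap H$, and write $\operatorname{vol}(E)=\mu\delta$. We may assume $\mu>0$. Since $H$ meets $O(\rho^{-(n-1)})$ grid cubes of side $\rho$, the part $E'$ of $E$ in one of these cubes has volume at least $c\mu\delta\rho^{n-1}$. Choose $\mathbf x^0\in E'$ and put $\mathbf g=\nabla F(\mathbf x^0)$. For $1\le k,l\le M$, define

$$\mathbf t(k,l)=8\delta\left(\frac k{g_1},\ \frac l{g_2},\ -\frac{k+l}{g_3},\ 0,\dots,0\right).$$

These vectors are orthogonal to $\mathbf g$ and have norm at most $32\rho$. Subtracting one of them from a point of $E'$ changes $F$ by $O(\rho^2)$, which is less than $\delta$ for small $\delta$. All $M^2$ translates $E'-\mathbf t(k,l)$ therefore lie in

$$\{\mathbf y:\|\mathbf y-\mathbf x^0\|\le33\rho,\ 0\le F(\mathbf y)\le3\delta\},$$

a set of volume $O(\delta\rho^{n-1})$. By averaging, there is a point $\mathbf y$ for which

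$$A=\{(k,l):\mathbf y+\mathbf t(k,l)\in E'\}$$

has at least $c\mu M^2$ elements.

Suppose that $A$ contains $(k+h,l)$, $(k,l+h)$, and $(k,l)$ with $h>0$. Let $\mathbf x^1,\mathbf x^2,\mathbf x^3$ be the corresponding points of $E'$, in that order. Their coordinatewise minimum $\mathbf z$ lies in $[-1,1]^n$ and satisfies

$$\mathbf x^i=\mathbf z+\frac{8\delta h}{g_i}\mathbf e_i,\qquad4\delta\le\frac{8\delta h}{g_i}\le16\rho\qquad(i=1,2,3).$$

By (11), $F(\mathbf z)\le0$. Hence $\mathbf z\in X$, and $\mathbf z$ lies in one of the boxes of $R$. That box contains none of the $\mathbf x^i$, so its upper vertex satisfies $z_i\le b_i\le z_i+16\rho$ for $i=1,2,3$. This makes $\mathbf x^3$ exceptional, a contradiction.

Thus (16) applies to $A$ and gives $\mu\le C\exp(-c(\log M)^{1/600})$. Adding the volume of the exceptional points and decreasing $c$ proves the lemma. ∎

*Proof of (c).* Let a neuron of order 2 and size $S$ $\varepsilon$-approximate $X$. If $S>\delta^{-2.1}$, the required bound holds for small $\varepsilon$. Otherwise, Lemma 4 applies to every veto set in (3). Write its bound as $\alpha\delta$, where $\alpha=\exp(-c(\log1/\delta)^{1/600})$, and put $\gamma=\alpha^{2/3}$. For small $\delta$ we have $\delta^4\le\gamma\le1$.

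Apply Lemma 3 to the veto sets with $s_k\le\gamma\delta^{-2}$. There are at most $S\delta^2/\gamma$ others, and to these we apply Lemma 4. Since the veto sets cover $H$,

$$c\delta\le C\gamma^{1/2}S\delta^3+\frac{S\delta^2}{\gamma}\,\alpha\delta=(C+1)\,\alpha^{1/3}S\delta^3.$$

Therefore $S\ge c\,\delta^{-2}\alpha^{-1/3}$. Since $\delta$ is a fixed multiple of $\varepsilon$, part (c) follows after decreasing the constant in the exponent. ∎
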